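# The Price of Interdependence in Dense Connected Subgraph Detection: Sherali–Adams and Low-Degree Lower Bounds Beyond Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A dual network has a physical and a conceptual edge set on the same $n$ nodes. We study the search for a set of bounded size that is connected in the first and spans many edges of the second. If the two edge sets coincide, the $n^{1/4+\varepsilon}$ approximation for densest $k$-subgraph carries over. We show that interdependence raises this exponent in two standard models of computation. Even when the physical network is a tree, a gap of $n^{2/7-\varepsilon}$ survives $n^{\delta}$ levels of the Sherali–Adams hierarchy and is invisible to polynomials of degree $n^{\delta}$, for some $\delta=\delta(\varepsilon)>0$. In the same models we obtain the exponent $2/(5+4\sqrt2)\approx0.1877$ for Steiner $k$-forest, above the exponent $3-2\sqrt2\approx0.1716$ achievable for smallest $m$-edge subgraph. These bounds are unconditional within the two models. Their extension to all efficient algorithms rests on a new average-case conjecture. We also give a randomized $O(n^{1/3}\log^4 n)$-approximation for all unweighted dual networks, which may exceed the size bound by a factor of two.

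**INDEX TERMS** Subgraph detection, interdependent networks, Steiner $k$-forest, Sherali–Adams hierarchy, low-degree polynomials.

## I. INTRODUCTION

A dual network $\mathbb G=(\mathbb V,\mathbb E^1,\mathbb E^2)$ records two relations on one set of $n$ entities. The physical network $\mathbb G^1$ may describe collaborations, and the conceptual network $\mathbb G^2$ shared interests. Jie et al. [1] propose a framework for subgraph detection in interdependent networks, in which each network has its own constraint and its own approximate projection. In their application to dual networks, one constraint is connectivity and the other is density. Once a size bound $s$ is imposed, even finding a feasible set leads to the problem

$$\mathrm{OPT}_s=\max\{e(S):\ |S|\le s,\ \mathbb G^1_S\text{ is connected}\},\tag{1}$$

where $e(S)$ counts the conceptual edges inside $S$.

Each constraint is well studied in isolation. Connectivity admits constant-factor projections [3], and density under a size bound admits an $n^{1/4+\varepsilon}$-approximation [4]. A block-structured method would ideally combine such guarantees without further loss. This raises a basic question: *is the coupled problem harder than its hardest block?*

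The same question arises in network design. Minimizing $|S|$ subject to $e(S)\ge k$ is the single-tree form of Steiner $k$-forest. On a star this is smallest $m$-edge subgraph (S$m$ES), which has an $n^{3-2\sqrt2+\varepsilon}$-approximation [5]. The polynomial lower bounds for Steiner $k$-forest that we know of are inherited from that special case.

We answer the question affirmatively for the Sherali–Adams hierarchy and for low-degree tests. Our contributions are the following.

- **A separation for dual networks.** Both methods lose a factor $n^{2/7-\varepsilon}$ on (1), even when $\mathbb G^1$ is a tree and the size bound is doubled (Theorem 5). When $\mathbb E^2\subseteq\mathbb E^1$, a factor $n^{1/4+\varepsilon}$ is achievable with the same slack in size (Proposition 1). The extra loss is therefore due to the second network.
- **A barrier for Steiner $k$-forest.** Both methods lose a factor $n^{2/(5+4\sqrt2)-\varepsilon}$, even on trees with unit lengths (Theorem 6). They cannot reach the exponent of S$m$ES.
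- **An algorithm for all dual networks.** In randomized polynomial time we find a connected set of at most $2s$ nodes with $\mathrm{OPT}_s/O(n^{1/3}\log^4n)$ conceptual edges (Theorem 4).

The upper and lower exponents do not match, and we make no claim of NP-hardness at these factors.

Section II reviews earlier work and Section III defines the computational models. Section IV presents the hard instances, the algorithm and the general theorems. Section V derives the exponents, and Section VI concludes. The longer proofs are in the appendices.

## II. RELATED WORK

### A. SUBGRAPH DETECTION IN DUAL NETWORKS

Wu et al. [2] introduced densest connected subgraphs in dual networks, without a size bound, and proved NP-hardness. Jie et al. [1] added node attributes and used the head and tail projections of Hegde et al. [3]. Their analysis assumes a restricted strong convexity condition and does not address the approximability of (1). For a single network, Chen et al. [6] find a connected $k$-subgraph within $O(n^{2/5})$ of the densest, possibly disconnected, $k$-subgraph.

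### B. DENSEST SUBGRAPHS AND STEINER k-FOREST

The exponents $1/4$ and $3-2\sqrt2$ come from the log-density method [4], [5]. Hajiaghayi and Jain [7] related Steiner $k$-forest to densest $k$-subgraph, and Gupta et al. [8] gave an $O(\sqrt n)$-approximation. Recently, Chlamtáč [9] obtained $n^{0.3+\varepsilon}$, and Zhao and Xiao [10] obtained $O(n^{1/4}\log^{12}n)$ through tree embeddings. Combined with Lemma 1 below, the latter bound gives $\tilde O(\sqrt n)$ for (1).

Our algorithm uses greedy covers as in [8], and a case analysis on degrees in the spirit of Feige et al. [11].

### C. LOWER BOUNDS IN RESTRICTED MODELS

Sherali–Adams gaps at the log-density threshold were proved in [12], [13], and sum-of-squares gaps in [14]. From [12], [13] we take the idea of defining moments through a best superset and then damping them. Dhawan et al. [15] proved low-degree bounds for planted dense subhypergraphs. We borrow their device of conditioning on the absence of small, overly dense planted sets. Planting a family of sets inside a small universe appears in work on minimum $k$-union [16].

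The main new ingredient here is the instance. It blows up a random graph and scatters the copies of each vertex over a tree.

## III. PROBLEM FORMULATION

Both networks are simple and unweighted. We assume that $\mathbb G^1$ is connected, since its components can be treated separately. "Connected" refers to $\mathbb G^1$ unless stated otherwise, and $\mathcal N(v)$ is the conceptual neighborhood of $v$. Logarithms are binary.

*Definition 1:* A *$\rho$-approximation* for (1) returns a connected set $S$ with $|S|\le2s$ and $e(S)\ge \mathrm{OPT}_s/\rho$.

A constant slack in size is customary for approximate projections [1], [3].

In our hard instances $\mathbb G^1$ is a rooted tree. Conceptual edges join leaves, called *terminals*, and every connected set that spans such an edge contains the root. The search for $k$ edges on $s$ nodes is described by Boolean variables $x_v$ and the constraints

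$$\begin{aligned}
&\text{(i) } x_{\mathrm{parent}(v)}-x_v\ge0, &&\text{(ii) } s-\textstyle\sum_v x_v\ge0,\\
&\text{(iii) } \textstyle\sum_{uv\in\mathbb E^2}x_ux_v-k\ge0,\quad &&\text{(iv) } x_v\big(\textstyle\sum_{u\in\mathcal N(v)}x_u-k/s\big)\ge0\ \text{ for terminals }v.
\end{aligned}\tag{2}$$

Constraint (iv) is the minimum-degree constraint whose lifts are rounded in [4]. Including it only strengthens a lower bound.

*Definition 2 (Sherali–Adams):* A *level-$\ell$ solution* of (2) is a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $\ell+2$ with the following properties:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f\ge0$ for every nonnegative function $f$ of at most $\ell+2$ variables.
- $\tilde{\mathbb E}[f\phi]\ge0$ for every constraint $\phi\ge0$ and every nonnegative function $f$ of at most $\ell$ variables.

*Definition 3 (low-degree tests):* Let $P,Q$ be sequences of distributions on dual networks. They are *degree-$D$ indistinguishable* if every sequence $f$ of polynomials of degree at most $D$ in the entries of the two adjacency matrices satisfies

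$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\big(\sqrt{\mathrm{Var}_Pf}+\sqrt{\mathrm{Var}_Qf}\big).$$

This rules out weak separation in the sense of [15].

## IV. METHODOLOGY

### A. PRELIMINARIES

We use three known facts.

1. A binomial variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$.
2. In a connected graph one can sample, in polynomial time, a spanning tree in which every edge has expected stretch $O(\log n\log\log n)$ [17].
3. Given polynomially bounded nonnegative integer node prizes, the shortest tree that collects a prescribed total prize can be approximated within a factor of 2 in polynomial time [18], [19].

### B. THE SCATTERED BLOW-UP

Replacing each vertex of a graph by $R$ copies multiplies all degrees by $R$. This is a cheap way to make a planted subgraph denser, but it creates bicliques that any algorithm can find. We use the physical network to make those bicliques expensive to connect.

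Fix a rational $\sigma\in[1,2]$ and integers $r,g\ge1$ and $\nu\ge\max(r,g)+3$. Let $b\to\infty$ through integers for which $b^\sigma$ is an integer. "With high probability" (w.h.p.) refers to this limit. Put

$$R=b^r,\quad d=b^g,\quad N=b^\nu,\quad B=b^{1+\sigma},\quad K=(Rb)^2,\quad L=\nu-r-2,$$

$$q=(d/N)^{1+\sigma},\qquad p=\frac{d}{Nb^2},\qquad s_0=NR=Kb^L,\qquad k_0=NdR^2.$$

**Physical network.** The *skeleton* is a rooted tree. The root has $K$ left children and $K$ right children, which form level $0$. Every node of level $j<L$ has $B$ children. The edge above each level-$j$ node is subdivided into a path of length $b^{L-j}$.

Each side also has $N^{1+\sigma}$ *classes* of $R$ terminals each. Every terminal is attached by one edge to a level-$L$ node on its side, called its *position*. In total $n=(2+o(1))RN^{1+\sigma}$.

**Conceptual network.** A bipartite graph $H$ joins left classes to right classes. Two terminals are adjacent in $\mathbb G^2$ exactly when their classes are adjacent in $H$.

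**Null distribution $Q$.** Positions are uniform, and each possible edge of $H$ is present with probability $q$, all independently.

**Planted distribution $P$.**

1. Mark each class independently with probability $N^{-\sigma}$.
2. Mark all level-$0$ nodes. Recursively, mark $b$ uniformly random children of each marked node of level less than $L$.
3. Terminals of marked classes choose independent uniform *marked* positions on their side. Other terminals choose as under $Q$.
4. Let $H$ be the union of a null graph and a graph $H^*$ that joins each left–right pair of marked classes independently with probability $p$.

### C. THE APPROXIMATION ALGORITHM

In a rooted tree, call a set *rooted* if it contains all ancestors of its nodes. A maximum-weight rooted set of bounded size can be found by dynamic programming.

Let $s_1=\Theta(s\log n\log\log n)$ be an integer with a sufficiently large implied constant. A *piece* is a rooted set of at most $2s_1$ nodes. For nonnegative weights $w$ on $\mathbb V$, let $\mathrm{Cover}(w)$ be a sequence of $n$ pieces, each maximizing the weight of the nodes not covered earlier.

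**Algorithm 1.** Let $\rho=\lceil n^{1/3}\rceil$. Delete the conceptual edges whose ends are at physical distance at least $s$. Sample a low-stretch spanning tree of $\mathbb G^1$. For every $o\in\mathbb V$ and all $m,\mu\in\{1,\dots,n\}$, do the following.

1. Root the tree at $o$, discard the nodes of depth at least $s_1$, and attach a path of $s_1$ dummy nodes above $o$.
2. Put $\lambda=2\rho s_1/(m\mu)$. For every $v$, compute from the leaves upward
$$f_v(x)=\lambda\mathbf 1[x\in\mathcal N(v)]+\sum_{y\text{ child of }x}(f_v(y)-1)_+,\qquad \psi_v(x)=\min(1,f_v(x)).$$
3. Let $V_0$ be the set of non-dummy nodes in the first $\min(n,\lfloor3n/m\rfloor)$ pieces of $\mathrm{Cover}(1)$.
4. List as candidates all root paths, all pieces of $\mathrm{Cover}(1)$, and, for every node $x$, all pieces of $\mathrm{Cover}(v\mapsto\psi_v(x)\mathbf 1[v\in V_0])$.
5. For each candidate $Y$, find a rooted set $X$ of at most $3s_1$ nodes that maximizes $e(X,Y)=\sum_{x\in X}|\mathcal N(x)\cap Y|$.

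Finally, take the set $X\cup Y$ with the most conceptual edges, remove its dummy nodes, and shrink it by Lemma 1.

Step 2 is a parking process. Each neighbor of $v$ sends mass $\lambda$ toward the root, and each node retains at most one unit. This turns a sparse optimum into a weighted graph of large degree.

### D. THEORETICAL ANALYSIS

In Theorems 1 and 2, $C$ is a sufficiently large absolute integer, independent of $\sigma,r,g,\nu$. For these theorems set $s=b^Cs_0$ and $k=k_0/b^C$.

**Theorem 1.** *Under $P$, w.h.p. $\mathrm{OPT}_s\ge k$. Under $Q$, w.h.p., for all $t\ge1$ every connected set $S$ with $|S|\le ts_0$ satisfies*

$$e(S)\le b^Ck_0\left(\frac{t}{dR}+t^2\Big(\frac dN\Big)^{\sigma}+t^{1+1/\sigma}\frac RN\right).\tag{3}$$

*Proof:* See Appendix B. □

**Theorem 2.** *There is $\delta>0$, depending on $\sigma,r,g,\nu$, such that under $Q$, w.h.p. the system (2) has a solution of level $n^\delta$.*

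*Proof:* See Appendix C. □

**Theorem 3.** *The distributions $P$ and $Q$ are degree-$\lfloor b^{1/4}\rfloor$ indistinguishable.*

*Proof:* See Appendix D. □

*Remark 1:* One marked class reveals $R$ marked positions. The top level has width $K\gg R^2$, so two given classes rarely meet below the root. This limits what an algorithm can learn from one class about another, and it drives both Theorems 2 and 3.

**Theorem 4.** *Algorithm 1 runs in polynomial time. For every dual network and every $s$, with probability at least $1/2$ it is an $O(n^{1/3}\log^4n)$-approximation in the sense of Definition 1.*

*Proof:* See Appendix E. □

## V. EXAMPLE APPLICATIONS

### A. CONNECTED DENSE SUBGRAPHS IN DUAL NETWORKS

**Theorem 5.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For infinitely many $n$ there are integers $s,k$ and distributions $P,Q$ on $n$-node dual networks, with $\mathbb G^1$ a tree, such that:*

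1. *under $P$, w.h.p. $\mathrm{OPT}_s\ge k$;*
2. *under $Q$, w.h.p. $\mathrm{OPT}_{2s}<k/n^{2/7-\varepsilon}$;*
3. *under $Q$, w.h.p. the system (2) has a solution of level $n^\delta$;*
4. *$P$ and $Q$ are degree-$n^\delta$ indistinguishable.*

*Proof:* Take $\sigma=1$, $d=R$ and $N=R^3$, so that $n=(2+o(1))R^7$. At $t=2b^C$, each term in the parentheses of (3) is at most $4b^{2C}/R^2$. Hence $\mathrm{OPT}_{2s}\le12b^{4C}k/R^2$. Since $R=b^r$ and $C$ is absolute, item 2 holds once $r$ is large enough. The other items follow from Theorems 1–3. □

The next statement is an analogue of the dense-versus-random conjectures in [5], [16]. We do not know how to derive it from them. Theorems 2 and 3 are our evidence for it.

*Conjecture 1:* For all parameters allowed in Section IV-B, no randomized polynomial-time test distinguishes $P$ from $Q$ with error tending to zero.

By items 1 and 2, Conjecture 1 rules out a polynomial-time $n^{2/7-\varepsilon}$-approximation for (1).

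### B. CONNECTED DENSE SUBGRAPHS IN A SINGLE NETWORK

**Proposition 1.** *If $\mathbb E^2\subseteq\mathbb E^1$, a polynomial-time $\rho$-approximation for densest $k$-subgraph yields a polynomial-time $O(\rho)$-approximation for (1). By [4], one may take $\rho=O(n^{1/4+\varepsilon})$.*

*Proof:* Guess $k=\mathrm{OPT}_s>0$, attained by $S^*$, and put $\alpha=k/(2\rho s)$. Run the given algorithm with size $s$ on the remaining conceptual edges. As long as it finds at least $\alpha s$ edges, its output has a component $U$ with at least $\alpha|U|$ edges. Delete these edges, place their number as a prize on one node of $U$, and repeat. If one prize is at least $\alpha s$, return that component.

Otherwise, at termination fewer than $k/2$ edges of $S^*$ remain. The components that meet $S^*$ therefore have total prize at least $\alpha s$. Some subfamily has total prize in $[\alpha s,2\alpha s]$, and so has at most $2s$ nodes. Together with $S^*$ it forms a connected set of at most $3s$ nodes.

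Fact 3 now finds a connected set of at most $6s$ nodes with prize at least $\alpha s$. Add to it components whose prizes it collects, with total prize in $[\alpha s,2\alpha s]$. The result is connected, has at most $8s$ nodes, and spans at least $\alpha s$ edges. Apply Lemma 1. □

### C. STEINER k-FOREST

Regard $\mathbb G^1$ as a tree with unit lengths and $\mathbb E^2$ as a set of demand pairs. In our instances every demand path contains the root. A cheapest forest that connects $k$ demands is therefore a single rooted tree $S$, of cost $|S|-1$.

**Theorem 6.** *Let $\tau=2/(5+4\sqrt2)$. Theorem 5 remains true when item 2 is replaced by the following: under $Q$, w.h.p. every forest that connects $k$ demands costs more than $s\,n^{\tau-\varepsilon}$.*

*Proof:* Take a rational $\sigma$ near $\sqrt2$ and a large $r$ with $2\sigma r$ an integer. Let $d=R^{2\sigma-1}$ and $N=R^{2\sigma+3}$. Each term in the parentheses of (3) equals $1$ at $t=R^{2\sigma}$.

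At $t=R^{2\sigma}b^{-2C-1}$, inequality (3) thus gives $e(S)\le3k/b<k$. A feasible tree must have more than $sR^{2\sigma}b^{-3C-1}$ nodes. Moreover $n=(2+o(1))R^{2\sigma^2+5\sigma+4}$. As $r$ grows, the exponent of the gap tends to $1/(\sigma+5/2+2/\sigma)$, which equals $\tau$ at $\sigma=\sqrt2$. □

*Remark 2:* Under Conjecture 1, Steiner $k$-forest has no polynomial-time $n^{\tau-\varepsilon}$-approximation. In both problems the second network lowers the reciprocal of the exponent by $1/2$: from $4$ to $7/2$, and from $3+2\sqrt2$ to $5/2+2\sqrt2$.

## VI. CONCLUSIONS AND FUTURE WORK

For the Sherali–Adams hierarchy and for low-degree tests, connectivity in one network and density in another are polynomially harder together than either constraint is alone. Three questions remain. The first is whether $2/7$ and $\tau$ are attained by algorithms. The second is whether the gaps hold for the sum-of-squares hierarchy. The third is whether Conjecture 1 follows from the usual conjecture for random graphs.

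## APPENDIX A LEMMAS

**Lemma 1 (shrinking).** *Suppose that all conceptual edges join nodes at physical distance less than $s$. Given a connected set $U$ with $|U|\le ts$, where $t\ge1$, one can find in polynomial time a connected $S$ with $|S|\le2s$ and $e(S)\ge e(U)/(25t^2)$.*

*Proof:* Assume $e(U)>0$. Cut a walk around a spanning tree of $U$ into at most $5t$ segments of at most $\lceil s/2\rceil$ nodes. Two segments, possibly equal, together span at least $e(U)/(25t^2)$ edges that have one end in each. Join the ends of one such edge by a shortest path, which adds at most $s-2$ nodes. □

The remaining lemmas and Appendices B–D concern the model of Section IV-B, with $b$ large. We write $X\lesssim Y$ if $X\le b^{c}Y$ for an absolute constant $c$ and all large $b$. Factors such as $L$ and $\log n$ are absorbed by this notation. Put

$$\theta=\frac1{1+\sigma},\qquad \gamma=1+\frac1\sigma=\frac1{1-\theta},\qquad M=\lfloor\sqrt b\rfloor.$$

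For a set $W$ of terminals, let $\Gamma(W)$ be the set of their skeleton ancestors at levels $1,\dots,L$. Define the *collision number* $c(W)=L|W|-|\Gamma(W)|$. It is nonnegative and monotone in $W$. For a set $T$ of classes, $\Gamma(T)$ and $c(T)$ refer to all terminals of $T$.

**Lemma 2 (collisions).** *Let $T$ be a set of at most $M$ classes. Then $\mathbb E_QB^{c(T)}\le2$ and $\mathbb E_P[b^{c(T)}\mid\text{all classes of }T\text{ are marked}]\le2$.*

*Proof:* In the second case, also condition on the marked skeleton. In both cases the positions are then independent and uniform in a tree with $K$ top nodes per side and branching $\Lambda$, where $\Lambda=B$ or $\Lambda=b$.

Place the terminals one at a time. The increase in $c$ is the number of ancestors of the new terminal, at levels $1,\dots,L$, that are already used. For $j\ge1$, it is at least $j$ with probability at most $MR/(K\Lambda^j)$. So the conditional mean of $\Lambda^{\text{increase}}$ is at most $1+LMR/K$. Over at most $MR$ steps, the product is at most $\exp(LM^2R^2/K)\le e^{L/b}\le2$. □

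**Lemma 3 (discrepancy).** *Under $Q$, the following hold w.h.p.*

*(a) All degrees of $H$ lie in $[d^{1+\sigma}/2,\,2d^{1+\sigma}]$.*

*(b) For all sets $A,A'$ of classes on opposite sides,*
$$e_H(A,A')\le6q|A||A'|+3(|A|+|A'|)\log n.$$

*(c) Let $A$ be a nonempty set of classes on one side. Let $W$ consist either of the terminals of $A$ or of the terminals of its neighborhood $\mathcal N_H(A)$. For every $j$ and every set $Z$ of level-$j$ nodes, the number of terminals of $W$ below $Z$ is at most*
$$\frac{6|W||Z|}{KB^j}+3(|A|+|Z|)\log n.$$

*Proof:* Part (a) follows from the Chernoff bound, as the mean degree is $d^{1+\sigma}\ge b^2$. For (b), apply Fact 1 and a union bound over at most $n^{|A|+|A'|}$ pairs of given sizes. For (c), condition on $H$, so that $A$ determines the two choices of $W$. Apply Fact 1 and a union bound over at most $2(L+1)n^{|A|+|Z|}$ choices of given sizes. □

## APPENDIX B PROOF OF THEOREM 1

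**Planted case.** W.h.p. each side has between $N/2$ and $2N$ marked classes, and $H^*$ has at least $pN^2/8$ edges. Take the root, the marked skeleton with its subdivision nodes, and the terminals of the marked classes. This set is connected and has at most $1+2(L+1)s_0+4s_0\le bs_0$ nodes. It spans at least $k_0/(8b^2)$ edges.

**Null case.** Assume the conclusions of Lemma 3 and $e(S)>0$. Then $S$ is rooted, so it contains at most $ts_0/b^{L-j}=tKb^j$ nodes of level $j$.

*Step 1: few terminals of $W$ fit in $S$.* Let $A,W$ be as in Lemma 3(c). We claim that

$$|S\cap W|\lesssim tR^{2-2\theta}|W|^\theta+|A|.\tag{4}$$

Let $j\ge0$ be least with $KB^j\ge|W|$, and put $\Phi=K^{1-\theta}|W|^\theta$.

- If $j=0$, then $|W|\le\Phi$.
- If $j>L$, then $|S|\le tKb^L\le t\Phi$.
- Otherwise $Kb^j\le b\Phi$, and Lemma 3(c) gives $|S\cap W|\lesssim tKb^j+|A|$.

Since $K=R^2b^2$, this proves (4).

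*Step 2: counting edges.* On each side, group the classes that meet $S$ according to their number of terminals in $S$, rounded down to a power of two. There are $O(\log^2n)$ pairs of groups on opposite sides, so it suffices to treat one pair $A,A'$.

Discard the classes with no neighbor in the other group, and assume that some remain. Name the groups so that $a=|A|\le a'=|A'|$, and let $\alpha,\alpha'\le R$ be their powers of two. Both $\alpha a$ and $\alpha'a'$ are at most $ts_0$. By Lemma 3(b), the pair contributes at most

$$4\alpha\alpha'e_H(A,A')\lesssim q(ts_0)^2+\alpha\alpha'a'$$

edges.

Apply (4) to the terminals of $A$. This gives $\alpha a\lesssim tR^{2-\theta}a^\theta+a$. If the second term dominates, then $\alpha\lesssim1$ and $\alpha\alpha'a'\lesssim ts_0$.

Otherwise $\alpha a^{1-\theta}\lesssim tR^{2-\theta}$. Raise this to the power $1/\sigma$ and multiply by $\alpha^{1-1/\sigma}\le R^{1-1/\sigma}$. As $(1-\theta)/\sigma=\theta$, we get

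$$\alpha a^\theta\lesssim t^{1/\sigma}R^{1+\theta}.$$

Now $A'\subseteq\mathcal N_H(A)$, and $\mathcal N_H(A)$ has at most $2ad^{1+\sigma}R$ terminals. Applying (4) to them gives $\alpha'a'\lesssim tR^{2-\theta}a^\theta d+a$. Therefore

$$\alpha\alpha'a'\lesssim t^{1+1/\sigma}R^3d+ts_0.$$

In all cases $e(S)\lesssim ts_0+q(ts_0)^2+t^{1+1/\sigma}R^3d$. Factoring out $k_0=NdR^2$ gives (3). □

## APPENDIX C PROOF OF THEOREM 2

**Step 1: weights.** Let $\omega=p/q=(N/d)^\sigma b^{-2}\ge1$. For a set $T$ of classes define

$$w_0(T)=N^{-\sigma|T|}\,\omega^{e_H(T)}\,b^{\sigma c(T)}.$$

We have $\sigma\gamma=1+\sigma$ and $q\omega^\gamma=b^{-2\gamma}$. For $|T|\le M$ it follows that $\mathbb E_Q\,\omega^{\gamma e_H(T)}\le(1+b^{-2})^{M^2}\le2$. With Lemma 2 and independence, $\mathbb E_Q\,w_0(T)^\gamma\le4N^{-(1+\sigma)|T|}$.

There are $2N^{1+\sigma}$ classes, so these means sum to at most $4\exp(2)$. Hence w.h.p.

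$$\sum_{|T|\le M}w_0(T)^\gamma\le b.\tag{5}$$

Fix an instance that satisfies (5) and the conclusions of Lemma 3.

Let $\Omega$ consist of the classes and the skeleton nodes of levels $1,\dots,L$. For $X\subseteq\Omega$ with class part $T$ and skeleton part $Z$, put

$$w(X)=b^{-|T|}w_0(T)\,b^{-\sigma|Z\setminus\Gamma(T)|}=(bN^\sigma)^{-|T|}\,\omega^{e_H(T)}\,b^{\sigma(LR|T|-|\Gamma(T)\cup Z|)}.$$

Edge counts are supermodular and coverage is submodular. Therefore

$$w(X\cup X')\,w(X\cap X')\ge w(X)\,w(X').\tag{6}$$

Let $h=\lfloor b^{1/(2L+5)}\rfloor$. For $S\subseteq\Omega$ with $|S|\le h$, define

$$z(S)=\max\{w(X):\ X\supseteq S,\ X\text{ has at most }M\text{ classes}\}.$$

The function $z$ is nonincreasing. By (5), every $X$ in this maximum has $w(X)\le b^{1-|T|}$. Also $w(X)\le1$ when $T=\emptyset$. Thus $z(\emptyset)=1$. In addition,

$$z(S)\ge w(S)\ge(bN^\sigma)^{-|S|}\ge b^{-(1+2\nu)h}.\tag{7}$$

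Every maximizer therefore has at most $4\nu h$ classes.

**Step 2: conditional sizes.** Fix $S$ with $|S|\le h-L-1$, and write $\eta(F)=z(S\cup F)/z(S)$. For a skeleton node $y$ of level $i$, let $\pi(y)$ consist of its ancestors at levels $1,\dots,i$, where a node counts as its own ancestor. We claim that, for $1\le i\le L$,

$$\sum_{\text{classes }u}\eta(\{u\})\lesssim N,\qquad\sum_{y\text{ of level }i}\eta(\pi(y))\lesssim Kb^i.\tag{8}$$

Let $\mathcal F$ be the family of sets in either sum, and let $j=8\nu h$. Given $F_1,\dots,F_j\in\mathcal F$, let $X$ be the union of fixed maximizers for $S\cup F_1,\dots,S\cup F_j$. It has at most $32\nu^2h^2\le M$ classes.

Add these maximizers one at a time and apply (6). Each intersection that occurs contains $S$, so its weight is at most $z(S)$. Hence $w(X)\ge z(S)\prod_a\eta(F_a)$, and

$$z(S)^\gamma\Big(\sum_{F\in\mathcal F}\eta(F)^\gamma\Big)^j\le\sum_{F_1,\dots,F_j}w(X)^\gamma.\tag{9}$$

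*Classes.* The class part $T$ of $X$ contains every $F_a$, so each $T$ arises from at most $M^j$ tuples. Since $w(X)\le w_0(T)$, the right side of (9) is at most $bM^j$ by (5).

*Paths.* Here $w(X)^\gamma\le w_0(T)^\gamma B^{-|(F_1\cup\dots\cup F_j)\setminus\Gamma(T)|}$. Let $U$ be a set of skeleton nodes that is closed under ancestors within levels $1,\dots,L$. Then

$$\sum_{y\text{ of level }i}B^{-|\pi(y)\setminus U|}\le2K+|U|.$$

To see this, group the nodes $y$ by their deepest ancestor that lies in $U$ or in level $0$. If that ancestor has level $i-m$, the group has at most $B^m$ members, and each contributes $B^{-m}$.

Use this bound to sum over $F_j,\dots,F_1$ in turn, with $U=\Gamma(T)\cup F_1\cup\dots\cup F_{a-1}$ for the sum over $F_a$. Always $|U|\le L(MR+j)\le K$. So the right side of (9) is at most $b(3K)^j$.

By (7), $b\,z(S)^{-\gamma}\le b^j$. Taking $j$th roots in (9), we find that $\sum_F\eta(F)^\gamma$ is at most $bM$ for classes and at most $3bK$ for paths. Hölder's inequality gives

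$$\sum_F\eta(F)\le|\mathcal F|^\theta\Big(\sum_F\eta(F)^\gamma\Big)^{1-\theta}.$$

Since $|\mathcal F|$ is $2N^{1+\sigma}$ or $2KB^i$, claim (8) follows.

**Step 3: the functional.** Introduce Boolean variables $\xi_y$ for $y\in\Omega$, and write $\xi_S=\prod_{y\in S}\xi_y$. Set

$$\tilde{\mathbb E}\,\xi_S=(2h)^{-|S|}z(S)\qquad(|S|\le h).$$

An *atom* is a product $f=\xi_S\prod_{y\in J}(1-\xi_y)$ with $S,J$ disjoint. Suppose $|S|+|J|\le h$ and expand the product. Since $z$ is nonincreasing and $(1+\frac1{2h})^h-1<\frac23$,

$$\tfrac13\,\tilde{\mathbb E}\,\xi_S\le\tilde{\mathbb E}f\le2\,\tilde{\mathbb E}\,\xi_S.\tag{10}$$

So $\tilde{\mathbb E}$ is nonnegative on nonnegative functions of at most $h$ variables.

Substitute $x_v=\xi_{F(v)}$, where:

- $F(v)=\emptyset$ for the root;
- $F(v)=\pi(y)$ if $v$ is a skeleton node $y$ or subdivides the edge above $y$ (this set is empty at level $0$);
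- $F(v)=\{u\}\cup\pi(y)$ for a terminal of class $u$ and position $y$.

Let $\ell=\lfloor h/(L+1)\rfloor-2$, which is at least $n^\delta$ for some $\delta>0$. The first condition of Definition 2 holds by (10). A nonnegative function of $\ell$ variables $x_v$ is a nonnegative combination of atoms $f$ with $|S|+|J|\le\ell(L+1)$. It remains to check each constraint against such an atom.

**Step 4: the constraints.** Constraint (i) holds for every value of $\xi$, so it follows from (10).

For (ii), inequality (10) gives $\tilde{\mathbb E}[fx_v]\le6\eta(F(v))\,\tilde{\mathbb E}f$. For a terminal of class $u$ we have $\eta(F(v))\le\eta(\{u\})$. By (8),

$$\sum_v\eta(F(v))\lesssim RN+\sum_{i=0}^Lb^{L-i}Kb^i\lesssim s_0.$$

This proves (ii) for large $C$.

For the other constraints, call a terminal $v$ *free* if $F(v)\cap J=\emptyset$. By (10) and $(2h)^{L+1}\le b$, a free terminal satisfies

$$\tilde{\mathbb E}[fx_v]\gtrsim\eta(F(v))\,\tilde{\mathbb E}f.\tag{11}$$

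Let $W$ be either the conceptual neighborhood of a terminal or the set of all left terminals. By Lemma 3(a) and (c), each element of $J$ belongs to $F(v)$ for an $O(\log n/b)$ fraction of the $v\in W$. As $|J|\le h$, at least half of $W$ is free.

Next, add $F(v)=\{u\}\cup\pi(y)$ to a maximizer for $S$, noting that $\pi(y)\subseteq\Gamma(\{u\})$. If $u$ is already present, the weight is unchanged. Otherwise $|\Gamma(T)\cup Z|$ grows by at most $LR$. Hence $\eta(F(v))\ge(bN^\sigma)^{-1}$. If $u$ has an $H$-neighbor in $S$, the same argument gives

$$\eta(F(v))\ge\omega/(bN^\sigma)=d^{-\sigma}b^{-3}.$$

Now $fx_v$ is zero, or it is an atom on at most $h-L-1$ variables whose positive part contains the class of $v$. Apply (11) to this atom and the free neighbors of $v$, of which there are at least $d^{1+\sigma}R/4$. We obtain

$$\sum_{v'\in\mathcal N(v)}\tilde{\mathbb E}[fx_vx_{v'}]\gtrsim dR\;\tilde{\mathbb E}[fx_v].$$

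This proves (iv), because $k/s=dR/b^{2C}$.

Finally, sum the last display over the left terminals $v$. By (11),

$$\sum_{v\text{ left}}\tilde{\mathbb E}[fx_v]\gtrsim RN^{1+\sigma}N^{-\sigma}\,\tilde{\mathbb E}f.$$

The total is therefore $\gtrsim k_0\,\tilde{\mathbb E}f$, which proves (iii). □

## APPENDIX D PROOF OF THEOREM 3

Let $D=\lfloor b^{1/4}\rfloor$. The *coordinates* of an instance are the edge indicators of $H$ and the positions of the terminals. A polynomial of degree $D$ in the adjacency matrices is a sum of functions of at most $D$ coordinates.

**Step 1: a likely event.** Let $\mathcal E$ be the event that every set $T$ of at most $M$ marked classes satisfies

$$(N/d)^{e_{H^*}(T)}\,b^{c(T)}\le(N\log b)^{|T|}.\tag{12}$$

Given that all of $T$ is marked, the two factors on the left are independent. The first has mean at most $(1+b^{-2})^{M^2}\le2$, and the second has mean at most $2$ by Lemma 2. Markov's inequality gives

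$$P(\mathcal E^c)\le\sum_{m\ge1}\frac{(2N^{1+\sigma})^m}{m!}\,N^{-\sigma m}\,\frac4{(N\log b)^m}=o(1).$$

**Step 2: reduction to a norm bound.** Let $\mathbf a$ list the level-$0$ ancestors of all terminals. It is uniform under both $P$ and $Q$, and it is independent of the marks and of $H^*$.

Condition on $\mathbf a$, so that $Q$ is still a product measure. Let $\mathcal L$ be the density of the measure $P(\,\cdot\cap\mathcal E\mid\mathbf a)$ on instances with respect to $Q(\,\cdot\mid\mathbf a)$. Write $\mathcal L=\sum_A\mathcal L_A$ for its orthogonal (Efron–Stein) decomposition over sets $A$ of coordinates. We will show that

$$\mathbb E_{\mathbf a}\sum_{0<|A|\le D}\|\mathcal L_A\|^2=o(1).\tag{13}$$

This suffices. Indeed, $\mathbb E_{\mathbf a}(1-\mathcal L_\emptyset)^2\le P(\mathcal E^c)$. If $f$ has degree at most $D$ and $\mathbb E_Qf=0$, then Cauchy–Schwarz and (13) give $|\mathbb E_P[f\mathbf 1_{\mathcal E}]|\le o(1)\sqrt{\mathrm{Var}_Qf}$. Also

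$$|\mathbb E_P[f\mathbf 1_{\mathcal E}]-P(\mathcal E)\,\mathbb E_Pf|\le\sqrt{P(\mathcal E^c)\,\mathrm{Var}_Pf}.$$

Together these bounds give the condition of Definition 3.

**Step 3: one component.** We may generate $P$ in two stages. First choose the marked classes, $H^*$, and the positions of the marked terminals in abstract $b$-ary trees below the level-$0$ nodes. Call these data $\vartheta$. They determine $\mathcal E$. Then embed each abstract tree uniformly and independently in its $B$-ary tree, and draw the remaining randomness.

Let $A$ consist of a set $A_1$ of class pairs and a set $A_2$ of terminals. Let $T$ be the set of classes involved in $A$, so $|T|\le2|A|\le M$. Call $A_2$ *paired* if each of its terminals shares its level-$0$ ancestor with another terminal of $A_2$.

Given $\mathbf a$ and $\vartheta$, the law of the instance is a product over class pairs, unmarked terminals and level-$0$ subtrees. Pairs outside $H^*$ have their null law, and so does any single terminal. The $A$-component of the conditional density therefore vanishes unless all of $T$ is marked, $A_1\subseteq H^*$, and $A_2$ is paired.

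The *pattern* $\kappa$ of $A_2$ records the level of the deepest common ancestor of each pair of its terminals. It determines $c(A_2)$, which we write as $c(\kappa)$. Place the terminals one at a time. Each is described by an earlier terminal with which it shares the most ancestors, and by the number of ancestors shared. So there are at most $(D(L+1))^{|A_2|}$ patterns.

In a tree of branching $\Lambda$, a terminal follows a prescribed path for $j$ levels with probability $\Lambda^{-j}$. When $\Lambda=B$ and $j<L$, it then avoids all used children with probability at least $1/2$. Thus, given $\mathbf a$, a possible pattern $\kappa$ has probability at most $b^{-c(\kappa)}$ for marked terminals, and its null probability satisfies

$$Q(\kappa)\ge2^{-|A_2|}B^{-c(\kappa)}.$$

The automorphisms that fix level $0$ act transitively on the placements with a given pattern. Given $\vartheta$, the positions of a marked set $A_2$ are therefore uniform among those with its pattern. Their density has squared norm $1/Q(\kappa)$, which also bounds the squared norm of its $A_2$-component. Each pair in $A_1$ contributes a factor of squared norm at most $1/q$.

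Average over $\vartheta$ and use the triangle inequality. For paired $A_2$,

$$\|\mathcal L_A\|\le\sum_\kappa N^{-\sigma|T|}\,p^{|A_1|}\,b^{-c(\kappa)}\,q^{-|A_1|/2}\,Q(\kappa)^{-1/2}.$$

By (12), only patterns with $(N/d)^{|A_1|}b^{c(\kappa)}\le(N\log b)^{|T|}$ need be included. Since $0\le\sigma-1\le1$, the square of each such summand is at most

$$N^{-2\sigma|T|}b^{-4|A_1|}2^{|A_2|}\Big[(N/d)^{|A_1|}b^{c(\kappa)}\Big]^{\sigma-1}\le N^{-(1+\sigma)|T|}(\log b)^{2|A|}\,b^{-4|A_1|}\,2^{|A_2|}.$$

Hence $\|\mathcal L_A\|^2$ is at most this quantity times $(D(L+1))^{2|A_2|}$, and it is zero if $A_2$ is not paired.

**Step 4: summation.** If $A_2$ is paired, at least half of its terminals choose a level-$0$ node already chosen by an earlier one. Over $\mathbf a$, this has probability at most

$$2^{|A_2|}(D/K)^{|A_2|/2}=\big(2\sqrt D/(Rb)\big)^{|A_2|}.$$

For a given $T$, there are at most $(4D^2)^{m_1}(2DR)^{m_2}$ sets $A$ with $|A_1|=m_1$ and $|A_2|=m_2$. The left side of (13) is thus at most

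$$\sum_TN^{-(1+\sigma)|T|}\sum_{(m_1,m_2)\ne(0,0)}\Big(\frac{4D^2\log^2b}{b^4}\Big)^{m_1}\Big(\frac{8D^{7/2}(L+1)^2\log^2b}{b}\Big)^{m_2}.$$

The sum over $T$ is at most $\exp(2)$. Both ratios tend to zero because $D\le b^{1/4}$. This proves (13). □

## APPENDIX E PROOF OF THEOREM 4

There are polynomially many guesses, and each step takes polynomial time. The initial deletion does not change $\mathrm{OPT}_s$. Let $S^*$ be optimal, with $e(S^*)>0$.

**Step 1: the correct guesses.** Apply Fact 2 to the edges of a spanning tree of $S^*$. By Markov's inequality, with probability at least $1/2$ the sampled tree has a subtree of at most $s_1$ nodes that contains $S^*$. Take $o\in S^*$. This subtree and the dummy nodes form a piece $T^*$.

Group the nodes of $S^*$ by their conceptual degree within $S^*$. There is a set $U\subseteq S^*$ of $m$ nodes, each with at least $\mu$ neighbors in $S^*$, such that $m\mu\ge\mathrm{OPT}_s/(1+\log n)$. Consider these values of $m$ and $\mu$.

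We show that some candidate $Y$ and some rooted set $X$ with $|X|\le3s_1$ satisfy

$$e(X,Y)\ge\frac{m\mu}{24\rho}.\tag{14}$$

The algorithm then finds a connected set of at most $5s_1$ nodes with at least half this many edges. Lemma 1 loses a further factor $O((\log n\log\log n)^2)$, and the theorem follows.

If $m<2\rho$, take $X=T^*$ and let $Y$ be the root path of any node of $U$. From now on assume $m\ge2\rho$, so that $\lambda\mu\le s_1$.

**Step 2: two observations.**

*Covering.* Suppose $U'\subseteq T^*$ has positive weight, and the total weight is at most $\Delta\,w(U')$ with $\Delta\ge1$. Then the first $\min(n,\lfloor3\Delta\rfloor)$ pieces of $\mathrm{Cover}(w)$ cover at least half of $w(U')$. Indeed, $n$ pieces cover all the weight. If $\lfloor3\Delta\rfloor\ge2\Delta$ pieces failed, each would cover new weight greater than $w(U')/2$, which is impossible. In particular, $|U\cap V_0|\ge m/2$.

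*Parking.* For $v\in U$ we have $\psi_v(T^*)\ge\lambda\mu$, where $\psi_v$ of a set means the sum over its nodes. The values $\psi_v$ are monotone in $\mathcal N(v)$, so we may keep only $\mu$ neighbors in $S^*$. Their mass moves inside $T^*$. None of it passes beyond the root, since it would first have to fill the $s_1\ge\lambda\mu$ dummy nodes.

Define

$$d_x=\sum_{v\in U\cap V_0}\psi_v(x),\qquad D_x=\sum_{v\in V_0}\psi_v(x),\qquad\Delta=\rho^2/m.$$

Then $\sum_{x\in T^*}d_x\ge\lambda\mu m/2=\rho s_1$. Call $x\in T^*$ *rich* if $d_x\ge\rho/4$. As $|T^*|\le2s_1$, the rich nodes contribute at least $\rho s_1/2$ to this sum.

**Step 3: some rich node $x$ has $D_x\le\Delta d_x$.** Then $\Delta\ge1$. Apply the covering observation to the weights associated with $x$. Some candidate $Y$ covers weight at least $d_x/(6\Delta)$ in $U$. Since $\psi_v(x)\le1$, we get $|Y\cap U|\ge m/(24\rho)$. So (14) holds with $X=T^*$.

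**Step 4: every rich node has $D_x>\Delta d_x$.** Then $\sum_{v\in V_0}\psi_v(T^*)\ge\Delta\rho s_1/2$. The set $V_0$ is covered by at most $3n/m$ candidates. Since $\rho^3\ge n$, one of them, say $Y$, satisfies

$$\sum_{v\in Y}\psi_v(T^*)\ge\frac{s_1}6=\lambda\zeta,\qquad\text{where }\zeta=\frac{m\mu}{12\rho}.$$

For each $v$, split the tree into connected *blocks* by joining $y$ to its parent whenever $f_v(y)>1$. For a block $I$ of $v$, put $n_v(I)=|I\cap\mathcal N(v)|$. Conservation of mass gives

$$\lambda\,n_v(I)=|I|-1+f_v(\text{top node of }I).$$

Both $|I|-1$ and $\psi_v(I)$ are therefore at most $\lambda n_v(I)$. Consider the pairs $(v,I)$ with $v\in Y$ and $I$ a block of $v$ that meets $T^*$. Their counts $n_v(I)$ sum to at least $\zeta$.

Suppose that every count is at most $\zeta$. Choose pairs with total count in $[\zeta,2\zeta]$ and add their blocks to $T^*$. The top node of each block already lies in $T^*$. The resulting set $X$ is rooted and has at most $2s_1+2\lambda\zeta\le3s_1$ nodes. Blocks of the same $v$ are disjoint, so $e(X,Y)\ge\zeta$.

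Otherwise some pair has $n_v(I)>\zeta$. A closed walk around $I$ has length $2(|I|-1)\le2\lambda n_v(I)$. By averaging, some segment of length at most $2\lambda(\lceil\zeta\rceil-1)\le2\lambda\zeta$ visits $\lceil\zeta\rceil$ neighbors of $v$. This segment and the root path of one of its nodes form a rooted set $X$ of at most $3s_1$ nodes with $e(X,Y)\ge\zeta$.

In both cases (14) holds. □
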